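# Simultaneous Hypothesis Testing with Unrepresentative Negative Controls: When Falsification Certifies the Discoveries

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranks among negative controls give distribution-free control of the false discovery rate (FDR) when the controls are exchangeable with the true nulls. We study one-sided hypotheses when exchangeability holds only after removing an unknown linear function of known covariates. The covariates of the controls may be entirely unlike those of the tested units. We let the analyst choose an adjustment from the tested units, by any method, and use the controls to try to falsify it. This gives a finite-sample bound on the number of false discoveries in every list, without assumptions on sparsity, overlap or moments.

We then determine when any valid procedure can certify a correct analysis. The answer covers every sequence of designs in which the residual degrees of freedom of the controls diverge, and is given by an index $\theta\in[0,1]$ defined through a convex program. For Gaussian errors, and with enough controls and signal strength for an oracle to recover the signals, recovery is possible at every FDR level above $\theta$ and at no level below $\theta/2$. Both ends are attained. With $d$ Gaussian covariates, certification can require a factor $\sqrt d$ fewer controls than fitting the adjustment on the controls.

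## 1 Introduction

An internal negative control is a unit whose null hypothesis is known to be true. Gao and Zhao (2023) use the rank of each test statistic among the negative controls (RANC) as a p-value. The Benjamini–Hochberg (BH) procedure applied to these p-values controls the FDR if the controls and the true nulls are exchangeable. A batch effect that moves all units equally does no harm, because it leaves the ranks unchanged.

Controls are rarely a random sample of the units, however. Housekeeping genes are chosen for their stability, and control proteins come from other parts of the cell than the proteins under study. Gao and Zhao therefore suggest trying to falsify exchangeability by comparing subgroups of controls. Passing such a check is reassuring but carries no error guarantee. This paper asks when it can be made to carry one.

### 1.1 Motivating example

Consider a screen run on $K$ plates. Each plate has its own offset and its own linear drift across columns, and has three control wells in the first two columns. The analyst has three familiar options.

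1. Rank the raw measurements among the controls. The drift can then place null wells above every control.
2. Fit each plate's drift on its controls. Extrapolating from two adjacent columns adds a large error, which does not decrease with $K$.
3. Fit the drift on the tested wells. This is precise, but a trend in the true effects is mistaken for drift, and null wells can then look like hits.

We show that the third analysis can be given an unconditional guarantee. Three controls cannot estimate the drift of their plate. Together, the $3K$ controls can still verify that the proposed drifts are accurate on nearly all plates, and this is enough for FDR control.

### 1.2 Overview of the results

We observe $T_i=\mu_i+x_i^\top\beta+\varepsilon_i$ for $n$ tested units and $m$ controls. The covariates $x_i\in\mathbb R^d$ are known, the errors are exchangeable, and we test $\mu_i\le0$.

**Validity.** For any estimate $\hat\beta$ computed from the tested units, Theorem 3.1 bounds the number of false discoveries in all lists simultaneously. The bound combines the RANC estimate with a falsification statistic, and holds in finite samples whether or not $\hat\beta$ is accurate.

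**Optimality.** Let $\nu$ be the residual degrees of freedom of the controls, and let $M$ be the covariance matrix of their least squares predictions of $x_i^\top\beta$ at $k$ signals of size $\mu$. The error from fitting on the controls is measured by $\operatorname{tr}M$. Certification is governed instead by

$$\rho=\{\|M\|_F^2+(\operatorname{tr}M)^2/\nu\}^{1/2}.$$

Let $\theta$ be the smallest fraction of the signals that must be set aside to make $\rho=o(k\mu^2)$. Suppose that the errors are standard normal, that $k,\nu,\mu$ and $mk/n$ diverge, and that $\mu$ exceeds $\sqrt{2\log(n/k)}$ by a fixed factor. Theorem 4.1 shows that our bound certifies any consistent analysis at every FDR level above $\theta$. It also shows that no procedure recovers the signals at a level below $\theta/2$, even if it only has to be valid for Gaussian errors of unknown variance. Theorem 4.2 gives a necessary and sufficient condition of the same kind for effects of fixed size.

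**Number of controls.** Suppose in addition that the covariates are Gaussian, with those of the controls smaller by a factor $\gamma\le1$. Recovery at every FDR level is then possible exactly when

$$d=o\Big(\gamma^2\mu^2\,\nu\sqrt{\min(d,k,\nu)}\Big).$$

Thresholding residuals fitted on the controls requires $d=o(\gamma^2\mu^2\nu)$ when $k\le n/2$.

### 1.3 Literature review

RANC p-values coincide with the conformal p-values of Bates et al. (2023) and the semi-supervised p-values of Mary and Roquain (2022). Gazin et al. (2024) and Song et al. (2026) give simultaneous bounds on their false discovery proportion under exchangeability. Weighted conformal methods (Jin and Candès, 2023) allow covariate shift but need overlap, which fails in the example above.

There are two main approaches to removing unwanted variation. One fits the adjustment on negative controls (Gagnon-Bartsch and Speed, 2012; Gerard and Stephens, 2021). The other fits it on the tested units and relies on most effects being null (Leek and Storey, 2007; Sun et al., 2012). The closest work to ours is Wang et al. (2017). They reduce both approaches to a regression of the test statistics on estimated factor loadings, and prove asymptotic oracle efficiency for a fixed number of strong factors. They study the FDR by simulation. We start from the same regression with known covariates, use the second approach for estimation, and obtain validity from the controls alone.

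Several ideas are borrowed. That the error of an estimate can be bounded more precisely than the parameter can be estimated is the basis of honest confidence balls (Li, 1989; Baraud, 2004; Robins and van der Vaart, 2006). Quadratic tests, Frobenius-norm rates and Gaussian least favourable priors come from signal detection (Ingster and Suslina, 2003; Laurent et al., 2012). Paying an additive error probability for a nuisance bound follows Berger and Boos (1994), and permutation moments of quadratic forms go back at least to Mantel (1967). Kolumbán et al. (2015) and Lei and Bickel (2021) give exact inference on regression coefficients under exchangeable errors. To our knowledge, the false discovery bound below and the matching characterization for general designs are new.

### 1.4 Outline and notation

Section 2 gives the model and Section 3 the method. Section 4 proves its optimality, and Section 5 works out the number of controls. Proofs are in Appendix A and examples in Appendix B.

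We write $\|\cdot\|_p$ for the $\ell_p$ norm, $\|\cdot\|_F$ for the Frobenius norm, $X^+$ for the Moore–Penrose inverse, $\triangle$ for symmetric difference, and $\bar\Phi$ for the standard normal upper tail. In limits, all quantities may depend on $n$ unless they are called fixed.

## 2 Setup and terminology

The tested units are $\mathcal I=\{1,\dots,n\}$ and the controls are $\mathcal I_{\rm nc}=\{n+1,\dots,n+m\}$. We assume

$$T_i=\mu_i+x_i^\top\beta+\varepsilon_i\quad(i\in\mathcal I\cup\mathcal I_{\rm nc}),\qquad \mu_j=0\quad(j\in\mathcal I_{\rm nc}).\tag{1}$$

The covariates are known and non-random, while $\beta$ and the effects $\mu_i$ are unrestricted. The true nulls are $\mathcal I_0=\{i\in\mathcal I:\mu_i\le0\}$, so large statistics are evidence against the null. The joint law of all the errors is assumed invariant under permutations of $\mathcal I_0\cup\mathcal I_{\rm nc}$. Ties are allowed.

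A possibly randomized procedure with rejection set $R\subseteq\mathcal I$ is *valid at level $q$* if

$$\mathrm{FDR}=\mathbb E\,\frac{|R\cap\mathcal I_0|}{|R|\vee1}\le q$$

for all $\beta$, all effects and all such error laws.

**Remark 1.** Model (1) covers latent factors whose loadings differ systematically only through the covariates. Suppose $T_i=\mu_i+(\Lambda x_i+\lambda_i)^\top Z+e_i$, where the pairs $(\lambda_i,e_i)$ are exchangeable given $Z$. Then (1) holds conditionally on $Z$, with $\beta=\Lambda^\top Z$.

We subtract the control mean from every $x_i$, which only shifts all errors by a common constant. Let $X$ be the $m\times d$ matrix of centred control covariates, and $P$ the projection onto its column space. Put

$$\Pi=I_m-P-\mathbf 1\mathbf 1^\top/m,\qquad \nu=\operatorname{rank}\Pi=m-1-\operatorname{rank}X.$$

We assume $\nu\ge1$.

A tested unit is *estimable* if $x_i$ lies in the row space of $X$. In that case $v_i=X(X^\top X)^+x_i$ satisfies $x_i^\top b=v_i^\top Xb$ for every $b$. A *weight vector* is any $w\in[0,1]^{\mathcal I}$ that vanishes on the non-estimable units, and we put $A_w=\sum_iw_iv_iv_i^\top$. For a positive semidefinite matrix $A=PAP$, define

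$$Q(A)=A-\frac{\operatorname{tr}A}{\nu}\,\Pi,\qquad \rho(A)=\|Q(A)\|_F=\Big\{\|A\|_F^2+\frac{(\operatorname{tr}A)^2}{\nu}\Big\}^{1/2}.$$

Write $\rho(w)=\rho(A_w)$. This function is convex. It is also nondecreasing in each $w_i$, because $\|A_w\|_F^2=\sum_{i,l}w_iw_l(v_i^\top v_l)^2$.

**Definition 1.** For $S\subseteq\mathcal I$ and $a\in[0,1]$, let

$$\rho_S(a)=\min\Big\{\rho(w): w\text{ is a weight vector supported on }S,\ \sum_{i\in S}(1-w_i)\le a|S|\Big\},$$

with $\min\emptyset=\infty$.

This is a second-order cone program that depends only on $S$ and the design.

## 3 The falsification perspective

### 3.1 Bounding the remaining bias

A *proposal* is a pair $(\hat\beta,w)$ computed in any way from the design and $(T_i)_{i\in\mathcal I}$. It must not use the statistics of the controls. The weights mark the units for which the analyst wants the adjustment checked. The choice $\hat\beta=0$ proposes the unadjusted RANC analysis.

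Define the adjusted statistics and the unobserved remaining bias by

$$r_i=T_i-x_i^\top\hat\beta,\qquad u_i=x_i^\top(\beta-\hat\beta).$$

Let $u=(u_j)_{j\in\mathcal I_{\rm nc}}$, and let $z$ be the vector $(r_j)_{j\in\mathcal I_{\rm nc}}$ minus its mean. Our falsification statistic is

$$z^\top Q(A_w)z=\sum_iw_i\Big\{(v_i^\top z)^2-\|v_i\|_2^2\,\frac{z^\top\Pi z}{\nu}\Big\}.$$

Here $v_i^\top z$ is the disagreement at unit $i$ between the proposal and the least squares fit on the controls. The second term removes the disagreement expected from noise. Each summand may be very noisy while the sum is informative about $\sum_iw_iu_i^2=u^\top A_wu$.

Fix $\delta\in(0,1/7)$ with $(m-1)\delta>1$, and put

$$\hat\sigma^2=\frac{\|z\|_2^2}{m-1-1/\delta},\qquad \hat\kappa=\frac{\|z\|_4+\hat\sigma/\sqrt\delta}{(m-1)^{1/4}},$$

$$\hat L(A)=\Big[2z^\top Q(A)z+4\rho(A)\Big(\frac{\hat\sigma^2}{\delta}+\frac{\hat\kappa^2}{\sqrt\delta}\Big)\Big]_+.$$

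**Lemma 3.1.** *In model (1), for any proposal, with probability at least $1-6\delta$,*

$$\sum_{i\in\mathcal I}w_iu_i^2\le\hat L(A_w)\qquad\text{and}\qquad\|u\|_2^2\le\hat L(P).$$

No moments are assumed. The proof conditions on the unordered control errors and shows that a fixed bias vector is unlikely to hide their spread.

### 3.2 Validity

Define the RANC function of the adjusted controls, and an inflated estimate of the number of nulls above $t$, by

$$\hat p(t)=\frac{1+\#\{j\in\mathcal I_{\rm nc}:r_j\ge t\}}{1+m},\qquad B(t)=\frac{1+\delta}{1-\delta}\,n\hat p(t)+\frac{1+2n/m}{\delta^2}.$$

With $c_0=\{\hat L(P)/(\delta m)\}^{1/2}$, define for $R\subseteq\mathcal I$

$$\bar V(R)=\inf_{t\in\mathbb R,\,c>0}\Big\{\#\{i\in R:r_i<t\}+\sum_{i\in R}(1-w_i)+\frac{\hat L(A_w)}{c^2}+B(t-c-c_0)\Big\}.\tag{2}$$

The four terms account for units below the threshold, units left unchecked, units with bias above $c$, and nulls with large errors. We call $R$ *certified at level $q$* if $\bar V(R)\le(q-7\delta)|R|$.

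**Theorem 3.1.** *In model (1), for any proposal,*

$$\mathbb P\big(|R\cap\mathcal I_0|\le\bar V(R)\text{ for all }R\subseteq\mathcal I\big)\ge1-7\delta.$$

*Hence, for $q>7\delta$, any procedure that reports either a set certified at level $q$ or the empty set is valid at level $q$.*

**Remark 2.** The reported set may be chosen after seeing the controls. For example, one may take the largest certified set of the form $\{i\in\mathcal I:r_i\ge t\}$. The same controls serve for falsification and for ranking, with no sample splitting.

### 3.3 Comparison with the oracle

Call $\hat\beta$ *consistent* if $\max_{i\in\mathcal I\cup\mathcal I_{\rm nc}}|u_i|=o_P(1)$. An oracle who knows $\beta$ would use the RANC function

$$p^\circ(t)=\frac{1+\#\{j\in\mathcal I_{\rm nc}:\varepsilon_j\ge t\}}{1+m}.$$

**Proposition 3.1.** *Let the errors be i.i.d. from a fixed law with finite fourth moment. The design and effects may be random if they are independent of the errors. Fix $\delta$, let $k$, $\nu$ and $mk/n$ diverge, and let $c_n$ be bounded away from zero. Suppose that $\hat\beta$ is consistent, $\sum_iw_i=O_P(k)$ and $\rho(w)=o_P(kc_n^2)$. Then, with probability tending to one, for all $R$ and $t$,*

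$$\bar V(R)\le\#\{i\in R:r_i<t\}+\sum_{i\in R}(1-w_i)+\frac{1+\delta}{1-\delta}\,np^\circ(t-c_n)+o_P(k),$$

*where the remainder does not depend on $R$ or $t$.*

## 4 What can be certified

We now show that the condition on $\rho$ in Proposition 3.1 is also necessary, for every procedure.

### 4.1 Recovering a set of signals

Consider any sequence of designs, vectors $\beta$, and sets $S\subseteq\mathcal I$ of size $k$. Let $\mathbb P_n$ be the law of (1) with

$$\mu_i=\mu\,1\{i\in S\},\qquad \varepsilon_i\overset{\rm i.i.d.}{\sim}\mathcal N(0,1).\tag{3}$$

A procedure *recovers* $S$ if $|R\triangle S|=o_P(k)$ under $\mathbb P_n$. We assume, for some fixed $\eta>0$,

$$k,\ \nu,\ \mu,\ \frac{mk}{n}\to\infty,\qquad \mu\ge(1+\eta)\sqrt{2\log(n/k)}.\tag{4}$$

The condition on $\mu$ is the usual one for recovery with known $\beta$. The condition on $mk/n$ says that the smallest RANC p-value, $1/(m+1)$, eventually falls below the BH cutoff $qk/n$ for each fixed $q$. Define

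$$\theta=\inf\{a\in[0,1]:\rho_S(a)=o(k\mu^2)\}.\tag{5}$$

**Theorem 4.1.** *Assume (3) and (4), and fix $q\in(0,1)$.*

1. *Let $q>\theta$ and fix $0<\delta<(q-\theta)/8$. Let $(\hat\beta,\hat R)$ be any analysis of the tested units such that, under $\mathbb P_n$, $\hat\beta$ is consistent and $\hat R$ recovers $S$. Let $w$ attain $\rho_{\hat R}(q-8\delta)$, with $w=0$ if the program is infeasible. Report $\hat R$ if it is certified, and nothing otherwise. This procedure is valid at level $q$ and recovers $S$.*

2. *If $q<\theta/2$, no procedure valid at level $q$ recovers $S$. This remains true if validity is required only for i.i.d. centred Gaussian errors of unknown variance.*

*In particular, $S$ can be recovered at every FDR level if and only if $\theta=0$.*

The constant analysis $(\hat\beta,\hat R)=(\beta,S)$ satisfies the requirements of part 1, which gives the last assertion. Proposition 5.2 gives an analysis that knows neither $\beta$ nor $S$. Part 2 applies even to procedures tailored to $(\beta,S,\mu)$. Thus an analyst may have found exactly the right list and still be unable to report it with a guarantee.

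**Remark 3.** Both constants are sharp. Appendix B.1 gives two designs with the same $\theta$ whose critical levels are $\theta$ and $\theta/2$.

### 4.2 Effects of fixed size

Now let the effects be i.i.d. from a fixed law and independent of the errors. Let the errors be i.i.d. from a fixed continuous law with finite fourth moment. Call a fixed $t$ an *oracle threshold at level $q$* if

$$\mathbb P(\varepsilon_1\ge t)<q\,\mathbb P(\mu_1+\varepsilon_1\ge t).$$

By the law of large numbers, BH applied to the oracle RANC p-values then rejects all of $R_t^\circ=\{i\in\mathcal I:T_i-x_i^\top\beta\ge t\}$, with probability tending to one as $n,m\to\infty$.

**Theorem 4.2.** *For any sequence of designs and vectors $\beta$ with $n,\nu\to\infty$, the following are equivalent.*

*(a) $\rho_{\mathcal I}(a)=o(n)$ for every fixed $a>0$.*

*(b) For all effect and error laws as above, every $q\in(0,1)$ and every oracle threshold $t$ at level $q$, some procedure valid at level $q$ satisfies $|R\triangle R_t^\circ|=o_P(n)$.*

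*Under (a), let $\hat\beta$ be any consistent estimate from the tested units, and let $w$ attain $\rho_{\mathcal I}(\delta)$. For all sufficiently small fixed $\delta$, the set $\{i\in\mathcal I:r_i\ge t\}$ is certified with probability tending to one and gives (b).*

### 4.3 The least favourable confounding

The negative parts of both theorems follow from one result.

**Proposition 4.1.** *Assume (3), with $k,\nu\to\infty$ and $\mu$ bounded away from zero. Fix $t\in[-\infty,\infty)$ and put $R^\circ=\{i\in S:T_i-x_i^\top\beta\ge t\}$. Suppose a procedure has FDR at most $q$ in (1) whenever the errors are i.i.d. centred Gaussian, and that $|R\triangle R^\circ|=o_P(k)$ under $\mathbb P_n$. Then $q\ge\theta/2$.*

The dual of the program in Definition 1 supplies a covariance matrix for a random change in $\beta$. This change is large at about a fraction $\theta$ of the signals. The controls cannot reliably detect it, partly because a small reduction in the error variance masks it. We offset it in the effects, so that the tested statistics keep exactly the same law. About half of the affected signals then become true nulls.

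## 5 How many negative controls are needed?

Suppose that, before centring, the covariates are independent of each other and of the errors, with

$$x_i\sim\mathcal N(0,I_d)\quad(i\in\mathcal I),\qquad x_j\sim\mathcal N(0,\gamma^2I_d)\quad(j\in\mathcal I_{\rm nc}).\tag{6}$$

Here $0<\gamma\le1$, $d\ge1$ and $\nu=m-1-d\ge4$. A small $\gamma$ describes controls that respond weakly to the unwanted variation. The set $S$ is non-random. Put $h=d/(\gamma^2\nu)$.

**Proposition 5.1.** *Under (6), for each fixed $a\in[0,1)$, the ratio of $\rho_S(a)$ to $kh/\sqrt{\min(d,k,\nu)}$ and its reciprocal are both $O_P(1)$.*

**Corollary 5.1.** *Assume (3), (4) and (6). If*

$$h=o\Big(\mu^2\sqrt{\min(d,k,\nu)}\Big),\tag{7}$$

*then part 1 of Theorem 4.1 holds with $\theta$ replaced by zero, with probabilities averaged over the design. If (7) fails, then for almost every sequence of designs, no procedure valid at a level $q<1/2$ recovers $S$.*

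**Proposition 5.2.** *Assume (3), (4) and (6), together with $k\mu^2=O(n)$ and $d\{\mu+\log(n+m)\}=o(n)$. Then the least squares slope $\hat\beta$ fitted on the tested units, with an intercept, is consistent. Moreover $\hat R=\{i\in\mathcal I:r_i\ge\mu/(1+\eta/2)\}$ recovers $S$.*

For comparison, let $\tilde\beta$ be the least squares slope fitted on the controls. Given the controls, the statistics $T_i-x_i^\top\tilde\beta$ are independent $\mathcal N(\mu_i,1+\|\tilde\beta-\beta\|_2^2)$, up to a common shift. Also $\|\tilde\beta-\beta\|_2^2$ is distributed as $\chi^2_d/(\gamma^2\chi^2_{\nu+1})$, which has order $h$. If $k\le n/2$, thresholding these statistics can therefore recover $S$ only if $h=o(\mu^2)$.

The table compares the two requirements under (4), for $d\le k\le n/2$.

| Design | Necessary for thresholding after fitting on the controls | Necessary and sufficient for certification |
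|---|---|---|
| $m>2d$ | $m\gg d/(\gamma\mu)^2$ | $m\gg\sqrt d/(\gamma\mu)^2$ |
| $\gamma=1,\ m\le2d$ | $m-d\gg d/\mu^2$ | $m-d\gg(d/\mu^2)^{2/3}$ |

Appendix B.2 verifies condition (a) of Theorem 4.2 for the plates in Section 1.1.

## 6 Discussion

A falsification check supports a list of discoveries to the extent that it could have detected bias at the units on that list. The quantity $\rho_S(a)$ measures this. It can be computed from the design, so it can also be used to compare placements of controls before an experiment.

The results have several limitations. The covariates must be known and their effect linear. Loadings estimated with error are covered only if (1) holds with the estimates as covariates. The impossibility results use one-sided nulls, and we do not claim them for point nulls.

The constants in (2) come from second-moment inequalities and will be very conservative at moderate sample sizes. We have not studied the method numerically. Simulated envelopes such as those of Song et al. (2026) could replace the one behind $B$. A comparably sharp and computable replacement for $\hat L$ remains to be found.

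## References

Baraud, Y. (2004). Confidence balls in Gaussian regression. *Ann. Statist.* 32.

Bates, S., Candès, E., Lei, L., Romano, Y. and Sesia, M. (2023). Testing for outliers with conformal p-values. *Ann. Statist.* 51.

Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. *J. Amer. Statist. Assoc.* 89.

Chow, Y. S. (1960). A martingale inequality and the law of large numbers. *Proc. Amer. Math. Soc.* 11.

Gagnon-Bartsch, J. A. and Speed, T. P. (2012). Using control genes to correct for unwanted variation in microarray data. *Biostatistics* 13.

Gao, Z. and Zhao, Q. (2023). Simultaneous hypothesis testing using internal negative controls with an application to proteomics. arXiv:2303.01552.

Gazin, U., Blanchard, G. and Roquain, E. (2024). Transductive conformal inference with adaptive scores. *AISTATS*.

Gerard, D. and Stephens, M. (2021). Unifying and generalizing methods for removing unwanted variation based on negative controls. *Statist. Sinica* 31.

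Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Jin, Y. and Candès, E. J. (2023). Model-free selective inference under covariate shift via weighted conformal p-values. arXiv:2307.09291.

Kolumbán, S., Vajk, I. and Schoukens, J. (2015). Perturbed datasets methods for hypothesis testing and structure of corresponding confidence sets. *Automatica* 51.

Laurent, B., Loubes, J.-M. and Marteau, C. (2012). Non asymptotic minimax rates of testing in signal detection with heterogeneous variances. *Electron. J. Statist.* 6.

Leek, J. T. and Storey, J. D. (2007). Capturing heterogeneity in gene expression studies by surrogate variable analysis. *PLoS Genet.* 3.

Lei, L. and Bickel, P. J. (2021). An assumption-free exact test for fixed-design linear models with exchangeable errors. *Biometrika* 108.

Li, K.-C. (1989). Honest confidence regions for nonparametric regression. *Ann. Statist.* 17.

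Mantel, N. (1967). The detection of disease clustering and a generalized regression approach. *Cancer Res.* 27.

Mary, D. and Roquain, E. (2022). Semi-supervised multiple testing. *Electron. J. Statist.* 16.

Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *Ann. Statist.* 34.

Song, Z., Jin, Y. and Candès, E. J. (2026). Everywhere valid bounds on false discovery proportions in conformal inference. arXiv:2605.20726.

Sun, Y., Zhang, N. R. and Owen, A. B. (2012). Multiple hypothesis testing adjusted for latent variables, with an application to the AGEMAP gene expression data. *Ann. Appl. Statist.* 6.

von Rosen, D. (1988). Moments for the inverted Wishart distribution. *Scand. J. Statist.* 15.

Wang, J., Zhao, Q., Hastie, T. and Owen, A. B. (2017). Confounder adjustment in multiple hypothesis testing. *Ann. Statist.* 45.

## A Technical proofs

### A.1 Results in Section 3

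**Lemma A.1.** *Let $e$ be a uniformly random permutation of a fixed vector in $\mathbb R^m$, where $m\ge4$.*

*(i) If $b^\top\mathbf 1=0$, then $\mathbb E(b^\top e)^2\le\|b\|_2^2\|e\|_2^2/(m-1)$.*

*(ii) If $e^\top\mathbf 1=0$, and $Q$ is symmetric with $Q\mathbf 1=0$ and $\operatorname{tr}Q=0$, then $\mathbb E(e^\top Qe)^2\le4\|Q\|_F^2\|e\|_4^4/(m-1)$.*

*Proof.* For (i), centring $e$ leaves $b^\top e$ unchanged and does not increase $\|e\|_2$. For centred $e$ we have $\mathbb E\,ee^\top=\|e\|_2^2(I_m-\mathbf 1\mathbf 1^\top/m)/(m-1)$, which gives the claim.

For (ii), put $F=\|Q\|_F^2$ and $D=\sum_aQ_{aa}^2\le F$. Group the terms of $\sum Q_{ab}Q_{cd}\,\mathbb E\,e_ae_be_ce_d$ by which indices coincide. The zero row sums and zero trace give the following total coefficients. The last follows because all five add to $(\mathbf 1^\top Q\mathbf 1)^2=0$.

| Moment | $\mathbb Ee_1^4$ | $\mathbb Ee_1^3e_2$ | $\mathbb Ee_1^2e_2^2$ | $\mathbb Ee_1^2e_2e_3$ | $\mathbb Ee_1e_2e_3e_4$ |
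|---|---|---|---|---|---|
| Coefficient | $D$ | $-4D$ | $2F-3D$ | $12D-4F$ | $2F-6D$ |

Let $G=\mathbb E(e_1-e_2)^2(e_3-e_4)^2$ and $H=\mathbb E(e_1-e_2)^4$. By Cauchy–Schwarz, $0\le G\le H$. Expanding $G$ and $H$ gives

$$\mathbb E(e^\top Qe)^2=\tfrac12G(F-3D)+\tfrac12HD\le\tfrac12G(F-D)+\tfrac12HD\le\tfrac12HF.$$

Finally, $H=(2m\|e\|_4^4+6\|e\|_2^4)/\{m(m-1)\}\le8\|e\|_4^4/(m-1)$. ∎

**Proof of Lemma 3.1.** Condition on $(\varepsilon_i)_{i\in\mathcal I}$ and on the multiset of control errors. Then $u$ and $w$ are fixed, and the vector $e$ of centred control errors is uniformly permuted. We have $z=u+e$, $Pu=u$ and $u^\top\mathbf 1=0$. We apply Chebyshev's inequality six times, each time with failure probability at most $\delta$.

*Step 1: second moments.* Put $s=\{(m-1)\delta\}^{-1/2}<1$. By Lemma A.1(i), $|u^\top e|\le s\|u\|_2\|e\|_2$ outside an event of probability $\delta$. Then $\|z\|_2^2\ge(1-s^2)\max(\|u\|_2^2,\|e\|_2^2)$, which means

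$$\max(\|u\|_2^2,\|e\|_2^2)\le(m-1)\hat\sigma^2.\tag{8}$$

*Step 2: fourth moments.* If $e\ne0$, put $g_j=e_j^3/\|e\|_4^3$. This vector is uniformly permuted, with $\|g\|_2\le\|g\|_{4/3}=1$ and $g^\top e=\|e\|_4$. By Lemma A.1(i) and (8), $|u^\top g|\le s\|u\|_2\le\hat\sigma/\sqrt\delta$ outside a further event of probability $\delta$. Hölder's inequality then gives

$$\|e\|_4=g^\top z-g^\top u\le\|z\|_4+\hat\sigma/\sqrt\delta=(m-1)^{1/4}\hat\kappa.\tag{9}$$

The bound on $\|e\|_4$ is trivial if $e=0$.

*Step 3: the quadratic form.* Let $A$ be $A_w$ or $P$, and write $Q=Q(A)$, $\rho=\rho(A)$ and $L=u^\top Au$. Then $Q\mathbf 1=0$, $\operatorname{tr}Q=0$, $Qu=Au$ and $\|Au\|_2^2\le\rho L$. By Lemma A.1, (8) and (9), outside two further events of probability $\delta$,

$$|u^\top Qe|\le\sqrt{\rho L\hat\sigma^2/\delta},\qquad |e^\top Qe|\le2\rho\hat\kappa^2/\sqrt\delta.$$

Using $2\sqrt{xy}\le x/2+2y$, we obtain

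$$L=z^\top Qz-2u^\top Qe-e^\top Qe\le z^\top Qz+\frac L2+\frac{2\rho\hat\sigma^2}{\delta}+\frac{2\rho\hat\kappa^2}{\sqrt\delta}.$$

Thus $L\le\hat L(A)$. Since $u_i=v_i^\top u$ for estimable $i$, the two choices of $A$ give the two assertions. ∎

**Lemma A.2.** *Suppose that $n_0\le n$ null variables and $M-1$ control variables are jointly exchangeable. Let $V(s)$ and $N(s)$ count the nulls and the controls that are at least $s$. With probability at least $1-\delta$,*

$$V(s)\le(1+\delta)\frac{n\{1+N(s)\}}{M}+\frac{1+n/M}{\delta^2}\qquad\text{for all }s.$$

*Proof.* Sort the variables in decreasing order, breaking ties at random. Let $W_l$ be the number of nulls ahead of the $l$th control, with $W_M=n_0$. Then $V(s)\le W_{1+N(s)}$.

The numbers of nulls in the $M$ gaps formed by the controls are uniformly distributed over the nonnegative integer vectors with sum $n_0$. They are therefore exchangeable, so

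$$Y_l=\frac Mn\Big(\frac{W_l}{l}-\frac{n_0}{M}\Big)$$

is a reverse martingale with $Y_M=0$. The variable $W_l$ is beta-binomial, with variance $n_0\frac lM(1-\frac lM)\frac{M+n_0}{M+1}$. Hence $y_l=\mathbb EY_l^2$ is nonincreasing in $l$ and at most $(M+n)/(nl)$.

The inequality of Chow (1960) states that, for a nonnegative submartingale $(Z_j)$ with $Z_0=0$ and nonincreasing constants $b_j>0$,

$$\mathbb P(\max_jb_jZ_j\ge1)\le\sum_jb_j\,\mathbb E(Z_j-Z_{j-1}).$$

Applying it to $Z_j=Y_{M-j}^2$ gives

$$\mathbb P\big(Y_l\ge\delta+y_l/\delta^2\text{ for some }l\big)\le\sum_{l<M}\frac{y_l-y_{l+1}}{(\delta+y_l/\delta^2)^2}\le\int_0^\infty\frac{dy}{(\delta+y/\delta^2)^2}=\delta.$$

On the complement, $W_l\le(1+\delta)nl/M+(1+n/M)/\delta^2$ for all $l$. ∎

**Proof of Theorem 3.1.** Let $m'=\lceil(1-\delta)m\rceil$. Let $J$ consist of the $m'$ controls with the largest $u_j$, with ties broken by index. The set $J$ is a function of $(\varepsilon_i)_{i\in\mathcal I}$, and the control errors are exchangeable given this vector. The errors on $\mathcal I_0\cup J$, listed in index order, therefore have the same law as those on $\mathcal I_0\cup\{n+1,\dots,n+m'\}$. So Lemma A.2 applies to them, with $M=m'+1\ge(1-\delta)(m+1)\ge m/2$.

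Work on the intersection of its event with that of Lemma 3.1, which has probability at least $1-7\delta$. At least $m-m'+1>\delta m$ controls have $u_j\le\min_{l\in J}u_l$. Since $\|u\|_2^2\le\hat L(P)$, this minimum is at least $-c_0$. Thus $\varepsilon_j\ge s$ implies $r_j\ge s-c_0$ for $j\in J$, and

$$\#\{i\in\mathcal I_0:\varepsilon_i\ge s\}\le B(s-c_0)\qquad\text{for all }s.\tag{10}$$

Fix $R$, $t$ and $c>0$. A true null has $r_i\le u_i+\varepsilon_i$, so it satisfies at least one of $r_i<t$, $u_i>c$ and $\varepsilon_i\ge t-c$. The first case is counted by the first term of (2). The second is counted by the next two terms, because

$$1\{u_i>c\}\le1-w_i+w_iu_i^2/c^2.$$

The third is counted by (10). This proves the simultaneous bound. On this event a certified set has false discovery proportion at most $q-7\delta$, so the FDR is at most $q$. ∎

**Proof of Proposition 3.1.** Use the notation of the proof of Lemma 3.1, conditioning also on the design and effects. The moment assumption and consistency give $\|e\|_4^4+\|z\|_4^4=O_P(m)$, so $\hat\sigma$ and $\hat\kappa$ are $O_P(1)$. Lemma A.1 gives

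$$z^\top Qz=L+O_P(\sqrt{\rho L})+O_P(\rho),\qquad\text{so}\qquad\hat L(A)=O_P(L+\rho).$$

For $A=A_w$, we have $L\le\max_iu_i^2\sum_iw_i=o_P(k)$. Hence $\hat L(A_w)=o_P(kc_n^2)$. For $A=P$, we have $L=o_P(m)$ and $\rho(P)\le\sqrt m+m/\sqrt\nu=o(m)$. Hence $c_0=o_P(1)$.

Take $c=c_n/2$ in (2). With probability tending to one, $c_0+\max_j|u_j|\le c_n/2$, and then $\hat p(t-c-c_0)\le p^\circ(t-c_n)$ for every $t$. Finally, $(1+2n/m)/\delta^2=o(k)$. ∎

### A.2 Results in Section 4

**Proof of Proposition 4.1.** Assume $\theta>0$ and fix $0<\alpha<a<\theta$ with $\alpha<1/2$. By (5), we may pass to a subsequence along which $\rho_S(a)\ge bk\mu^2$ for a fixed $b>0$. Let $S_e$ be the set of estimable units in $S$.

*Step 1: duality.* Consider the compact convex set

$$\mathcal C=\{(\Gamma,\tau):\Gamma=P\Gamma P\succeq0,\ \tau\ge0,\ \|\Gamma\|_F^2+\nu\tau^2\le1\},$$

and write $\Sigma=\Gamma+\tau P$. By Cauchy–Schwarz,

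$$\max_{\mathcal C}\sum_iw_iv_i^\top\Sigma v_i=\max_{\mathcal C}\{\operatorname{tr}(A_w\Gamma)+\tau\operatorname{tr}A_w\}=\rho(w).$$

If $\rho(w)>0$, the maximum is attained at $(\Gamma,\tau)=(A_w,\operatorname{tr}A_w/\nu)/\rho(w)$. For weight vectors supported on $S$, put

$$\Psi(w;\Gamma,\tau)=\sum_{i\in S}(1-w_i)+\frac1{b\mu^2}\sum_{i\in S_e}w_iv_i^\top\Sigma v_i.$$

Every such $w$ has either $\sum_{i\in S}(1-w_i)>ak$ or $\rho(w)\ge bk\mu^2$. Hence $\min_w\max_{\mathcal C}\Psi\ge ak$. The function $\Psi$ is affine in $w$ and in $(\Gamma,\tau)$, so the minimax theorem gives $(\Gamma,\tau)\in\mathcal C$ with

$$\min_w\Psi=|S\setminus S_e|+\sum_{i\in S_e}\min\Big(1,\frac{v_i^\top\Sigma v_i}{b\mu^2}\Big)\ge ak.$$

The set $S'=(S\setminus S_e)\cup\{i\in S_e:v_i^\top\Sigma v_i\ge\alpha b\mu^2\}$ therefore has at least $(a-\alpha)k$ elements.

*Step 2: a random change of parameters.* Fix $C$ so large that $\bar\Phi(2/\sqrt{C\alpha b})\ge1/2-\alpha$. Draw $U\sim\mathcal N(0,C\Sigma)$ and put $\Delta=X^+U+\Delta_0$, where $\Delta_0$ is an independent centred spherical Gaussian vector in $\ker X$. Then $X\Delta=U$, and $x_i^\top\Delta=v_i^\top U$ for estimable $i$. A non-estimable $x_i$ has a nonzero projection onto $\ker X$. Taking the variance of $\Delta_0$ large enough, we obtain $\operatorname{Var}(x_i^\top\Delta)\ge C\alpha b\mu^2$ for all $i\in S'$. Thus

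$$\mathbb P(x_i^\top\Delta\ge2\mu)\ge1/2-\alpha\qquad(i\in S').\tag{11}$$

Since $C\tau\le C/\sqrt\nu\to0$, we may assume $C\tau\le1/2$. Independently draw $\zeta_i\sim\mathcal N(0,C\tau)$ for $i\in\mathcal I$. Generate data from (1) with

$$\beta^*=\beta+\Delta,\qquad \mu_i^*=\mu_i-x_i^\top\Delta+\zeta_i\quad(i\in\mathcal I),\qquad \varepsilon_i^*\overset{\rm i.i.d.}{\sim}\mathcal N(0,1-C\tau).$$

Let $\mathbb P_n^*$ denote the joint law, and let $\mathcal I_0^*=\{i\in\mathcal I:\mu_i^*\le0\}$. Conditioning on $(\Delta,\zeta)$ shows that the expected false discovery proportion under $\mathbb P_n^*$ is at most $q$.

*Step 3: contiguity.* Under $\mathbb P_n^*$, the tested statistics are $T_i=\mu_i+x_i^\top\beta+\zeta_i+\varepsilon_i^*$. They have the same law as under $\mathbb P_n$, and are independent of $\Delta$ and of the controls. The controls have law $\mathcal N(X\beta,I_m+E)$, where

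$$E=C\Gamma-C\tau(I_m-P),\qquad \|E\|_F^2=C^2\{\|\Gamma\|_F^2+(\nu+1)\tau^2\}\le2C^2.$$

The eigenvalues $\lambda_j$ of $E$ are at least $-1/2$, so $\lambda_j-\log(1+\lambda_j)\le\lambda_j^2$. The laws of the data therefore satisfy

$$\mathrm{KL}(\mathbb P_n^*\,\|\,\mathbb P_n)=\tfrac12\sum_j\{\lambda_j-\log(1+\lambda_j)\}\le C^2.$$

By data processing, any event $\mathcal E$ determined by the data and independent randomization satisfies $\mathbb P_n^*(\mathcal E)\log\{1/\mathbb P_n(\mathcal E)\}\le C^2+\log2$. Regard $R^\circ$ as a statistic, defined with the original $\beta$. It follows that $|R\triangle R^\circ|=o_P(k)$ under $\mathbb P_n^*$ as well.

*Step 4: counting false discoveries.* Put $\pi_n=\bar\Phi(t-\mu)\ge\bar\Phi(t)>0$. Since $|R^\circ|=\pi_nk+o_P(k)$, under $\mathbb P_n^*$ we have

$$\frac{|R\cap\mathcal I_0^*|}{|R|\vee1}=\frac{|R^\circ\cap\mathcal I_0^*|}{\pi_nk}+o_P(1),$$

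and both fractions are uniformly bounded. A unit $i\in S'$ is null whenever $x_i^\top\Delta\ge2\mu$ and $\zeta_i\le\mu$. The vector $\Delta$ is independent of $R^\circ$, and $\mathbb P(\zeta_i>\mu)\to0$. By (11),

$$\mathbb E_n^*|R^\circ\cap\mathcal I_0^*|\ge|S'|\{\pi_n(1/2-\alpha)-o(1)\}.$$

Thus $q\ge(a-\alpha)(1/2-\alpha)$. Let $\alpha\downarrow0$ and $a\uparrow\theta$. ∎

**Proof of Theorem 4.1.** Part 2 is Proposition 4.1 with $t=-\infty$. In part 1, validity follows from Theorem 3.1; we report nothing for the finitely many $n$ at which the bound is undefined.

For recovery, choose $a\in(\theta,q-8\delta)$. Since $\rho_S$ is nonincreasing, $\rho_S(a)=o(k\mu^2)$. Let $w'$ be a minimizer for $\rho_S(a)$, set to zero outside $\hat R$. With probability tending to one,

$$\sum_{i\in\hat R}(1-w_i')\le ak+|\hat R\setminus S|\le(q-8\delta)|\hat R|.$$

On this event, $\rho(w)\le\rho(w')\le\rho_S(a)$. Also $\sum_iw_i\le|\hat R|=O_P(k)$.

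Fix $s>0$ with $(1-3s)(1+\eta)\ge1$. Apply Proposition 3.1 with $c_n=s\mu$ and $t=(1-2s)\mu$. By consistency, with probability tending to one,

$$\#\{i\in\hat R:r_i<t\}\le|\hat R\setminus S|+\#\{i\in S:\varepsilon_i<-s\mu\}=o_P(k).$$

The number $y=t-c_n$ diverges and satisfies $y^2\ge2\log(n/k)$. Hence

$$\mathbb E\,np^\circ(y)\le n/m+n\bar\Phi(y)\le n/m+k/y=o(k).$$

Therefore $\bar V(\hat R)\le(q-8\delta)|\hat R|+o_P(k)$, and $\hat R$ is certified with probability tending to one. ∎

**Proof of Theorem 4.2.** Assume (a), and let $\hat\beta$ be consistent; the constant $\hat\beta=\beta$ is one such choice. Put $R=\{i\in\mathcal I:r_i\ge t\}$. The law of $\mu_1+\varepsilon_1$ is continuous, so $|R\triangle R_t^\circ|=o_P(n)$ and $|R|/n\to\mathbb P(\mu_1+\varepsilon_1\ge t)$ in probability. Proposition 3.1, with $k=n$ and a fixed $c_n=c$, gives

$$\frac{\bar V(R)}n\le\delta+\frac{1+\delta}{1-\delta}\,\mathbb P(\varepsilon_1\ge t-c)+o_P(1).$$

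For small $c$ and $\delta$, the constant on the right is less than $(q-7\delta)\mathbb P(\mu_1+\varepsilon_1\ge t)$. Thus $R$ is certified with probability tending to one. Reporting it when it is certified gives (b).

If (a) fails, then (5) gives $\theta>0$ for $S=\mathcal I$ and $\mu=1$. Take standard normal errors, all effects equal to one, and $0<q<\theta/2$. Since $\bar\Phi(t)/\bar\Phi(t-1)\to0$ as $t\to\infty$, an oracle threshold exists. Proposition 4.1 shows that (b) fails. ∎

### A.3 Results in Section 5

**Proof of Proposition 5.1.** Write $\xi_i$ for the uncentred covariates and $\bar\xi$ for their control mean, so that $x_i=\xi_i-\bar\xi$. Put $G=X^\top X$. The matrix $G/\gamma^2$ is standard Wishart with $m-1$ degrees of freedom, and is independent of $(x_i)_{i\in\mathcal I}$. The inverse Wishart moment formulas (von Rosen, 1988) are

$$\mathbb E\operatorname{tr}G^{-1}=\frac{d}{\gamma^2(\nu-1)},\qquad \mathbb E\operatorname{tr}G^{-2}=\frac{d(d+\nu-1)}{\gamma^4\nu(\nu-1)(\nu-3)}.$$

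Thus $\operatorname{tr}G^{-1}=O_P(h)$ and $\operatorname{tr}G^{-2}=O_P\{h^2(1/d+1/\nu)\}$.

For the upper bound, take $w=1_S$. Then $\operatorname{tr}A_w=\sum_{i\in S}x_i^\top G^{-1}x_i=O_P(kh)$. Since $x_ix_i^\top\preceq2\xi_i\xi_i^\top+2\bar\xi\bar\xi^\top$,

$$\|A_w\|_F\le2\Big\{\sum_{i,l\in S}(\xi_i^\top G^{-1}\xi_l)^2\Big\}^{1/2}+2k\,\bar\xi^\top G^{-1}\bar\xi.$$

Given $G$, the double sum has mean $k(k+1)\operatorname{tr}G^{-2}+k(\operatorname{tr}G^{-1})^2$. The last term is $O_P(kh/m)$. Together these give $\rho_S(a)=O_P\{kh/\sqrt{\min(d,k,\nu)}\}$.

For the lower bound, any feasible $w$ has $\operatorname{rank}A_w\le\min(d,k)$. Therefore

$$\rho(w)\ge\operatorname{tr}A_w/\sqrt{\min(d,k,\nu)}.$$

By the distribution of Hotelling's statistic, $\|v_i\|_2^2$ has the law of $(1+\gamma^2/m)\chi_d^2/(\gamma^2\chi^2_{\nu+1})$. So $\mathbb P(\|v_i\|_2^2<bh)\le\psi(b)$, for a function with $\psi(b)\to0$ as $b\downarrow0$ that does not depend on $d$, $\nu$ or $\gamma$. By Markov's inequality, with probability at least $1-2\psi(b)/(1-a)$, at most $(1-a)k/2$ units of $S$ have $\|v_i\|_2^2<bh$. On this event every feasible $w$ has $\operatorname{tr}A_w\ge(1-a)bkh/2$. ∎

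**Proof of Corollary 5.1.** Under (7), Proposition 5.1 gives $\rho_S(0)=o_P(k\mu^2)$. The proof of part 1 of Theorem 4.1 then applies with $a=0$.

If (7) fails, then for each $a<1$,

$$\mathbb P\Big(\limsup_n\frac{\rho_S(a)}{k\mu^2}\ge b\Big)\ge\limsup_n\mathbb P\Big(\frac{\rho_S(a)}{k\mu^2}\ge b\Big).$$

By Proposition 5.1, the right side tends to one as $b\downarrow0$. Taking rational $a$ shows that $\theta=1$ almost surely. Now apply part 2 of Theorem 4.1. ∎

**Proof of Proposition 5.2.** Let $\Xi$ and $y$ be the matrix of tested covariates and the vector $(\mu_i+\varepsilon_i)_{i\in\mathcal I}$, both centred over $\mathcal I$. Then $\hat\beta-\beta=(\Xi^\top\Xi)^{-1}\Xi^\top y$. The matrix $\Xi$ is standard Gaussian on $\mathbf 1^\perp$ and independent of $y$. Also $\|y\|_2^2=O_P(n)$ and $\|y\|_\infty=O_P(\mu+\sqrt{\log n})$. Rotation invariance gives

$$\mathbb E\big(\|\hat\beta-\beta\|_2^2\mid y\big)=\frac{d\,\|y\|_2^2}{(n-1)(n-d-2)}=O_P(d/n).$$

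The vectors $x_j$ of the controls and the mean $n^{-1}\sum_{i\in\mathcal I}x_i$ are centred Gaussian with covariance at most $2I_d$, and are independent of $\hat\beta-\beta$. Their inner products with $\hat\beta-\beta$ are therefore uniformly $O_P(\sqrt{d\log m/n})=o_P(1)$.

It remains to bound $\Xi(\hat\beta-\beta)$, which is the projection of $y$ onto a uniformly random $d$-dimensional subspace of $\mathbf 1^\perp$. This projection equals

$$by+\sqrt{b(1-b)}\,\|y\|_2\,\omega,$$

where $b\in[0,1]$ has mean $d/(n-1)$ and $\omega$ is uniform on the unit sphere of $\{\mathbf 1,y\}^\perp$. Since $\|\omega\|_\infty=O_P(\sqrt{\log n/n})$, its maximum norm is

$$O_P\Big\{\frac{d(\mu+\sqrt{\log n})}n+\sqrt{\frac{d\log n}n}\Big\}=o_P(1).$$

This proves consistency. Put $t=\mu/(1+\eta/2)$. On the event $\max_i|u_i|\le1$, the expected size of $\hat R\triangle S$ is at most $k\bar\Phi(\mu-t-1)+n\bar\Phi(t-1)$, which is $o(k)$ by (4). ∎

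## B Examples

### B.1 The factor two in Theorem 4.1

Assume (3) and (4), let $d=1$, and fix $\theta_0\in(0,1)$. Let $2\lfloor\theta_0k/2\rfloor$ units of $S$ have $x_i=\pm1$. Let all other units, including the controls, have $x_i=0$. Exactly the units with $x_i\ne0$ are non-estimable, so $\theta=\theta_0$.

Suppose first that all the signs are positive. Replacing $\beta$ by $\beta+\mu$ and $\mu_i$ by $\mu_i-\mu x_i$ leaves the law of the data unchanged and makes these units null. Recovery therefore requires $q\ge\theta$.

Suppose instead that the signs are balanced. For any $\beta$ and $\hat\beta$, at most $\theta k/2$ units have $u_i>0$. The proof of Theorem 3.1 then allows the two middle terms of (2) to be replaced by $\theta k/2$. With this bound, the proof of Theorem 4.1 gives recovery at every $q>\theta/2$.

### B.2 The plates of Section 1.1

Let each plate have $n/K$ tested wells in a fixed number of columns. Let its three controls occupy the first two columns, with at least one in each. The covariates give each plate its own intercept and slope, so $\nu=K$.

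For a tested well, let $\tilde v_i$ be the least squares weights that extrapolate from the controls on its plate. Then $\|\tilde v_i\|_2^2\le h_0$ for a constant $h_0$, and $v_i$ is $\tilde v_i$ after centring. The matrix $\sum_i\tilde v_i\tilde v_i^\top$ has $K$ diagonal blocks, each with trace at most $nh_0/K$, and is zero elsewhere. Centring increases neither its trace nor its Frobenius norm. Hence

$$\rho_{\mathcal I}(0)\le nh_0\sqrt{2/K}.$$

Condition (a) of Theorem 4.2 thus holds as $K\to\infty$, although the controls do not consistently estimate the drift of any plate.
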